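# Anchoring the Beam: Tight Width Bounds for Catalog Expansion without Side Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding an item to a generative recommender can change which old items beam search returns, even when the new item is never returned. We ask how much extra beam width removes this side effect. The decoder must keep between $W$ and $W+\Delta$ of the best prefixes at each depth, and it is not told which items are new. For $W\ge2$, no deterministic rule succeeds with any finite $\Delta$. With a fixed random seed, $\Delta=O(m\log^2L/\varepsilon)$ suffices for identifiers of length $L$: for every generator, every catalog and any $m$ new items, the pool of scored old items is unchanged with probability at least $1-\varepsilon$. We prove a matching lower bound whenever $W\ge 2mL/\varepsilon$. It holds even if the decoder can read the whole catalog and only its first recommendation must be protected. The proof gives a $\log^2$ lower bound for online counting under a shared seed, where approximate differential privacy yields only $\log^{3/2}$.

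## 1 Introduction

Generative recommenders run beam search over the prefixes of catalog identifiers (Rajput et al., 2023). A new identifier can take a beam slot, evict an old prefix, and be pruned one step later. The user then sees different old items and no new one.

Zhao et al. (2026) analyze this competition for a fixed-width decoder. They certify queries whose output is the same under every expansion. When the beam branches only in the last two layers, they also characterize the expansions that recover a target. Their exhaustive width-two study records the side effect: 992 prefix-scoring cases never return a new item, but only 976 always return the same list. Their results describe when a given decoder is affected by new items. We ask whether a decoder of nearly the same width can avoid the effect for every generator.

Widening the beam only moves the cutoff at which evictions occur. A better approach attaches the cutoff to a randomly chosen prefix, so that an insertion above that prefix widens the beam and evicts nothing. Repeating this independently at each depth needs $O(L/\varepsilon)$ extra slots, because one long-lived item can disturb every choice.

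We show that the optimal dependence on $L$ is $\log^2L$. A new item holds a slot on an interval of depths. Our decoder links its widths through dyadic intervals, so that only the two ends of the item's interval are likely to matter. Conversely, we build a generator whose top recommendation records the number of old prefixes kept at every depth. A stable decoder must then solve an online counting problem, for which we prove a tight lower bound.

## 2 Problem Formulation

Identifiers are the leaves of $\mathcal Z=\Sigma_1\times\cdots\times\Sigma_L$, with finite alphabets and $L\ge2$. Fix a query whose encoding does not depend on the new items. A *generator* assigns a next-token distribution to each prefix, and the score of a prefix is its probability. Ties follow a fixed order.

A *catalog* is a nonempty set $A\subseteq\mathcal Z$. A prefix is *occupied* if it extends to a leaf of $A$. As in Zhao et al. (2026), unoccupied prefixes are masked without renormalization.

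**Beam rules.** The beam starts at the root. At depth $d$, the candidates $C_d(A)$ are the occupied children of the current beam, listed best first. A *beam rule* with base width $W$ and *slack* $\Delta$ chooses an integer
$$W\le w_d\le W+\Delta\qquad(1\le d<L)$$
and keeps the first $w_d$ candidates, or all of them if there are fewer. It returns the first $K\ge1$ leaves of the scored pool $C_L(A)$.

The choice of $w_d$ may depend on a random seed, the whole catalog, and the next-token distributions at the root and at prefixes kept so far. The rule is not told when items arrived. Ordinary beam search has $\Delta=0$.

**Stability.** Run the rule with the same seed on catalogs $O\subseteq A$. There is *no side effect* if deleting the new items from the list for $A$ leaves an initial segment of the list for $O$. New items may enter the list and push old ones off its end, but nothing else may change. Exact Top-$K$ search always has this property.

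A rule is *$(m,\varepsilon)$-stable* if side effects have probability at most $\varepsilon$ for every generator and all $O\subseteq A$ with $|A\setminus O|\le m$. The generator and catalogs are chosen independently of the seed. Let $\Delta^*(L,W,m,\varepsilon)$ be the least slack for which every code space of depth $L$ admits such a rule. All bounds below hold for every $K$.

## 3 Width Limits and Stability Guarantees

### 3.1 Limits of deterministic pruning

**Proposition 1 (Randomness and slack are necessary).** *Let $W\ge2$ and $0<\varepsilon<1$. Then $\Delta^*\ge m(\lceil1/\varepsilon\rceil-1)$. For every finite slack, there is a code space on which no deterministic rule is $(1,\varepsilon)$-stable.*

The proof, in Appendix A.1, pushes one old item across the cutoff by successive insertions.

### 3.2 Optimal slack

**Theorem 1 (The width cost of stability).** *There is an absolute constant $c>0$ such that the following hold for all $L\ge2$, $m\ge1$ and $0<\varepsilon\le1/12$.*

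1. *For every $W$, $\ \Delta^*\le 36\,m\lceil\log_2L\rceil^2/\varepsilon$.*
2. *For every $W\ge2mL/\varepsilon$, $\ \Delta^*\ge c\,m\log^2L/\varepsilon$.*
3. *For every $W\ge2$, $\ \Delta^*\ge c\min\{W,\ m\log L/\varepsilon\}$.*

*In particular,*
$$\max_W\ \Delta^*(L,W,m,\varepsilon)=\Theta\!\left(\frac{m\log^2L}{\varepsilon}\right).$$

The upper bound does not depend on $W$, the alphabets, the catalog size or any score gap. Stability therefore costs a vanishing fraction of the beam when $W\gg m\log^2L/\varepsilon$. By part 3, it costs at least a constant fraction when $2\le W\le m\log L/\varepsilon$.

**Consequence for repair.** Stability also limits what supporting items can do for a target leaf $y$. Apply the definition with $O\cup\{y\}$ as the old catalog. For any set $N$ of at most $m$ further items,
$$\Pr[y\text{ is returned from }O\cup\{y\}\cup N]\le\Pr[y\text{ is returned from }O\cup\{y\}]+\varepsilon .$$
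Under a stable rule, the best repair chosen without knowledge of the seed is thus within $\varepsilon$ of the best placement of the target alone.

Sections 4 and 5 give the two halves of Theorem 1. Appendix A.6 assembles them.

## 4 Anchored Beam Search

### 4.1 Attaching the cutoff to a prefix

At each depth, append placeholders $\bot_{d,1},\bot_{d,2},\dots$ to the candidates, and write the resulting list as $c_1,c_2,\dots$. Placeholders are never expanded. The seed gives every prefix and placeholder $c$ an independent exponential variable $\omega(c)$ of rate one, its *clock*.

Given weights $\lambda(c_i)\ge0$, the *anchor* is the entry minimizing $\omega(c)/\lambda(c)$, and $w_d$ is its rank. Two runs that choose the same anchor keep the same common candidates.

**Proposition 2 (Uniform anchors).** *Giving weight one to ranks $W,\dots,W+\Delta$ and zero elsewhere is $(m,\varepsilon)$-stable for $\Delta=\lceil2m(L-1)/\varepsilon\rceil$.*

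The proof is in Appendix A.2. For four-token identifiers, Propositions 1 and 2 place $\Delta^*$ between about $m/\varepsilon$ and $6m/\varepsilon$.

### 4.2 Linking widths across depths

Put $h=\lceil\log_2L\rceil$. For $1\le d<L$, let $\pi(d)$ be $d$ with its lowest binary one cleared, and let $\nu(d)\le h$ count its binary ones. Fix an integer $\sigma\ge2$ and set
$$\alpha=1-1/\sigma,\qquad w_0=W+4h\sigma,\qquad \ell_d=W+(h-\nu(d))\sigma .$$
At depth $d$, use the weights
$$\lambda(c_i)=\alpha^{\,w_{\pi(d)}-i}\,\mathbf 1\{\ell_d\le i\le w_{\pi(d)}\}.\tag{1}$$

> **Algorithm 1: Anchored beam search**
>
> 1. Start the beam at the root and set $w_0=W+4h\sigma$.
> 2. For $d=1,\dots,L-1$:
>    - List the candidates and placeholders, and weight them by (1).
>    - Let $w_d$ be the rank of the entry minimizing $\omega(c)/\lambda(c)$.
>    - Keep the candidates among $c_1,\dots,c_{w_d}$.
> 3. Return the first $K$ leaves of $C_L$.

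**Theorem 2 (Stability of the scored pool).** *Algorithm 1 always has $W\le w_d\le W+4h\sigma$. For every generator and all catalogs $O\subseteq A$,*
$$\Pr\bigl[C_L(A)\cap O\ne C_L(O)\bigr]\le\frac{8h\,|A\setminus O|}{\sigma}.$$

Suppose a new item is in the beam at depth $\pi(d)$ and ranks above the weighted range at depth $d$. It raises both $w_{\pi(d)}$ and the old ranks by one, so the exponents in (1) do not change. An item can also linger inside the weighted range. The geometric weights then make its chance of disturbing the anchor proportional to its chance of being pruned, and it is pruned only once. Appendix A.3 gives the proof.

Because the whole old pool is preserved, the guarantee survives reranking by any catalog-independent item score.

## 5 Lower Bounds through Online Counting

### 5.1 An inequality for online processes

Let $Y_1,\dots,Y_n$ be independent and uniform on $\{0,\dots,Q-1\}$, and let $Y_0$ be any random element independent of them. Let $T_s$ add one to $Y_s$ modulo $Q$. Consider integrable real functions $f_t=f_t(Y_0,\dots,Y_t)$ for $1\le t\le n$, and define
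$$\tau_s=\min\{t\ge s: f_t(T_sY)\ne f_t(Y)+1\},\qquad\min\varnothing=\infty .$$

**Theorem 3 (Online shift inequality).** *Let $n=3^g$ with $g\ge1$. If $\Pr[\tau_s<\infty]\le\eta\le1/4$ for every $s$, then*
$$\mathbb E\max_t f_t-\frac1n\sum_t\mathbb Ef_t\ \ge\ \frac{g^2}{12^4\,\eta}.$$

The proof is in Appendix A.4. It charges each failure to the scale of the smallest block containing both $s$ and $\tau_s$. The $g$ scales must share the failure probability $\eta$, which produces the second factor of $g$.

To interpret the theorem, take an online counter for the stream $Y_1,\dots,Y_n$ with $Q=\lceil1/\delta\rceil$ and $\delta\le1/8$. Suppose that, under a shared seed, a unit change in one input leaves all its outputs unchanged with probability at least $1-\delta$. Let $f_t$ be the true count minus the output and take $\eta=2\delta$. The theorem shows that the expected maximum error is $\Omega(\log^2n/\delta)$.

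### 5.2 From counting to recommendations

**Theorem 4 (Slack lower bound).** *Let $a,g\ge1$ be integers with $3^{ag}\le L-2$, and let $0<\varepsilon\le1/12$. If $W\ge2a3^gm/\varepsilon+2$, then*
$$\Delta^*\ge\frac{m\,a\,g^2}{3\cdot12^4\,\varepsilon}.$$

The hard generators have positive, normalized probabilities. They place decoy prefixes at the top of the beam and reveal, depth by depth, how many remain. To keep its first recommendation fixed, the rule must widen the beam by one for each extra decoy. Its widths then satisfy the hypothesis of Theorem 3. Appendix A.5 gives the construction.

## 6 Related Work

**Beam competition.** Zhao et al. (2026) is the closest work and supplies the expansion model. Their invariance certificate applies to queries that pass a test. Their candidate completion certifies the exact Top-$K$ of its score if its stopping condition is met within the budget. Theorem 2 applies to every query at a fixed cost, with a probabilistic guarantee. Lemons et al. (2022) make solution quality monotone in beam width, and Yao and Zhu (2026) allocate width across depths. We know of no earlier bound on the width needed for stability under catalog changes.

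**Shared randomness.** Our definition is related to algorithmic sensitivity (Varma and Yoshida, 2021) and shared-seed reproducibility (Impagliazzo et al., 2022). Choosing a boundary by minimum hash follows Broder (1997) and Schleimer et al. (2003). The exponential-clock coupling of Appendix A.2 is known; see Moulton and Jiang (2018). Charging a disturbance to a terminating event is familiar from exponential ball carving (Bartal, 1996).

**Continual counting.** The map $\pi$ is that of Fenwick (1994), and dyadic noise is the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). Bairaktari, Dahl and Larsen (2026) prove that the optimal maximum error, for fixed privacy parameters, is of order $\log^{3/2}n$ under approximate differential privacy and $\log^2n$ under pure privacy. Harrison and Leeman (2026) obtain the pure bound concurrently.

Neither bound gives Theorem 3. Shared-seed agreement implies approximate privacy but not pure privacy, so that route stops at $\log^{3/2}n$. The first step of our proof, which telescopes block maxima, is the accumulation argument of Bairaktari et al. The second step uses the online constraint, through clipped martingale differences, to reach $\log^2n$.

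## 7 Discussion and Conclusion

An additive slack of $\Theta(m\log^2L/\varepsilon)$ is necessary and sufficient to make beam search stable at every base width. The result is asymptotic. With our unoptimized constants, Proposition 2 gives the better bound at the identifier lengths in current use.

Three limits remain. First, the bounds do not match for all narrow beams: for constant $W$, we do not know whether the slack must grow with $L$. Second, the lower bounds concern rules that keep the best candidates and see only the current catalog. A decoder with an update log could reserve slots for recent items. Third, stability does not imply higher recall. Every beam rule scores each item whose proper prefixes all rank among the $W$ best occupied prefixes of their depths, but its output need not dominate that of fixed-width search.

## A Proofs and Constructions

### A.1 Realizing prefix orders, and proof of Proposition 1

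Let $A\subseteq\Sigma^L$ leave some token unused, and put $B=|\Sigma|$. Assign each occupied prefix a value $\gamma\in[1,4]$, with $\gamma=1$ at the root. For an occupied child $u$ of $v$, define
$$p(u\mid v)=\frac{\gamma(u)}{4B\,\gamma(v)}\le\frac1B.\tag{2}$$
There are at most $B-1$ occupied children. Divide the positive remainder equally among the other children, and use the uniform distribution at unoccupied prefixes. An occupied prefix $u$ of depth $d$ then has probability $\gamma(u)(4B)^{-d}$. Hence any choice of orders on the occupied prefixes of each depth is realized by a positive, normalized generator.

*Proof of Proposition 1.* Take items $x,y$ and $W+\Delta-1$ decoys, all with distinct first tokens. At depth one, order them as $x$, the decoys, $y$. At later depths, order them as $y$, $x$, the decoys. In any subcatalog containing $x$ and $y$, the first recommendation is $y$ if $y$ survives depth one, and $x$ otherwise.

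With $W-2$ decoys present, $y$ always survives. With all decoys present, it never does. Insert the $\Delta+1$ missing decoys in $\lceil(\Delta+1)/m\rceil$ batches of size at most $m$. For every seed, some batch causes a side effect. Thus $\varepsilon\lceil(\Delta+1)/m\rceil\ge1$, which gives the bound. For a deterministic rule and $m=1$, one fixed insertion causes a side effect with probability one. ∎

### A.2 Shared clocks, and proof of Proposition 2

Under weights $\lambda$, the anchor is $c$ with probability $\lambda(c)/\|\lambda\|_1$. For two nonzero, finitely supported weight vectors using the same clocks,
$$\Pr[\text{anchors differ}]\le\frac{\|\lambda-\lambda'\|_1}{\|\lambda\|_1}.\tag{3}$$
To see this, let $c$ have positive weight in both vectors. Integrating over $\omega(c)$ shows that $c$ is both anchors with probability
$$\Bigl(\sum_b\max\Bigl\{\frac{\lambda(b)}{\lambda(c)},\frac{\lambda'(b)}{\lambda'(c)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{\lambda(c),\lambda'(c)\}}{\sum_b\max\{\lambda(b),\lambda'(b)\}}.$$
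Summing over $c$ gives (3).

**One insertion.** Let $A=O\cup\{z\}$ with $z\notin O$. Write $z_d$ for the depth-$d$ prefix of $z$, and let $s$ be the least depth at which $z_s$ is unoccupied in $O$. Let $\mathcal A_d$ be the event that the two runs choose the same anchors at depths $1,\dots,d$, with $\mathcal A_0$ the sure event.

By induction, on $\mathcal A_{d-1}$ the depth-$d$ list for $A$ is the list for $O$ with $z_d$ possibly inserted. There is no insertion for $d<s$. For $d\ge s$, insertion occurs exactly when the run on $A$ kept $z_{d-1}$. In particular, $\mathcal A_{L-1}$ implies $C_L(A)\cap O=C_L(O)$, and this equality excludes a side effect. Several insertions are handled one at a time by a union bound.

*Proof of Proposition 2.* On $\mathcal A_{d-1}$, the two windows have $\Delta+1$ entries each and differ by at most one exchange. By (3), their anchors differ with conditional probability at most $2/(\Delta+1)$. Sum over $L-1$ depths and $m$ insertions. ∎

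### A.3 Proof of Theorem 2

**Widths.** Put $\rho_d=w_{\pi(d)}-\ell_d$. If $\pi(d)\ge1$, then inductively $w_{\pi(d)}\ge\ell_{\pi(d)}=\ell_d+\sigma$. The bound $\rho_d\ge\sigma$ also holds when $\pi(d)=0$. The algorithm is therefore well defined, and $W\le\ell_d\le w_d\le w_0$. Moreover,
$$\|\lambda\|_1=\sigma(1-\alpha^{\rho_d+1})\ge\sigma/2.\tag{4}$$

The intervals $(\pi(d),d]$ are distinct dyadic intervals with lengths in $\{1,2,4,\dots,2^{h-1}\}$. Hence
$$\text{each integer lies in at most $h$ of them.}\tag{5}$$

**One depth.** It suffices to treat one insertion, with the notation of Appendix A.2. Unprimed quantities refer to the run on $O$, and primed quantities to the run on $A$.

On $\mathcal A_{d-1}$, let $r_d$ be the rank at which $z_d$ is inserted, with $r_d=\infty$ if it is not inserted. Set $b_d=\mathbf 1\{r_d\le w_d\}$ and $b_0=0$. On $\mathcal A_d$ we have $w'_d=w_d+b_d$. Also, $r_d<\infty$ implies $d\ge s$ and $b_i=1$ for all $s\le i<d$.

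Condition on the clocks of depths below $d$, assume $\mathcal A_{d-1}$, and put $t=w_{\pi(d)}$. There are three cases.

*(a) $b_{\pi(d)}=0$ and $r_d=\infty$.* Then $\lambda'=\lambda$.

*(b) $b_{\pi(d)}=0$ and $r_d<\infty$.* Both runs give the same weight to each rank, and that weight is nondecreasing up to rank $t$. The rank of each old entry grows by at most one. So only $c_t$ can lose weight, and it loses at most one. The totals agree, giving $\|\lambda-\lambda'\|_1\le2$. By (3) and (4), the anchors differ with probability at most $4/\sigma$.

This case forces $\pi(d)<s\le d$. By (5), it can occur at no more than $h$ depths.

*(c) $b_{\pi(d)}=1$.* The run on $A$ gives rank $j\in[\ell_d,t+1]$ the weight $\alpha^{t+1-j}$, so $\|\lambda'\|_1=\|\lambda\|_1+\alpha^{\rho_d+1}$. An entry $c_i$ with $i\ge r_d$ moves to rank $i+1$ and loses no weight. An entry with $i<r_d$ loses at most the fraction $1/\sigma$ of its weight. The $\ell_1$ distance is twice the total loss plus the increase in total weight:
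$$\|\lambda-\lambda'\|_1\le\frac2\sigma\sum_{i<r_d}\lambda(c_i)+\alpha^{\rho_d+1}.$$
By (3) and (4), the anchors differ with probability at most
$$\frac2\sigma\Pr[w_d<r_d\mid\text{earlier clocks}]+\frac2\sigma\,\alpha^{\rho_d}.$$

**Summing over depths.** Let $V$ count the depths $d$ for which $\mathcal A_{d-1}$ holds, $b_{\pi(d)}=1$ and $w_d<r_d$. The three cases give
$$\Pr[\mathcal A_{L-1}^c]\le\frac{4h}\sigma+\frac2\sigma\,\mathbb EV+\frac2\sigma\sum_{d<L}\mathbb E\alpha^{\rho_d}.\tag{6}$$

If $V>0$, let $e$ be the least depth $e\ge s$ for which $\mathcal A_{e-1}$ holds and $w_e<r_e$. Every counted depth $d$ satisfies $e\le d$. It also has $b_i=1$ for $s\le i\le\pi(d)$, so $e>\pi(d)$. By (5), $V\le h$.

For the last term, follow the chain $\pi(d),\pi(\pi(d)),\dots$ to write $w_0-w_{\pi(d)}$ as a sum of at most $h$ drops $\xi=w_{\pi(i)}-w_i$. Given the earlier clocks, each drop has the geometric law $\Pr[\xi=u]=(1-\alpha)\alpha^u$ conditioned on $\xi\le\rho_i$. This conditioning lowers the mean of any increasing function. Therefore
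$$\mathbb E[\alpha^{-\xi/2}\mid\text{earlier clocks}]\le\frac{1-\alpha}{1-\sqrt\alpha}\le2.$$
Since $\rho_d\ge0$ and $\rho_d\ge3h\sigma-\sum\xi$,
$$\mathbb E\alpha^{\rho_d}\le\mathbb E\alpha^{\rho_d/2}\le2^h\alpha^{3h\sigma/2}\le\bigl(2\exp(-3/2)\bigr)^h\le2^{-h}.$$
There are fewer than $2^h$ depths, so (6) is at most $(6h+2)/\sigma\le8h/\sigma$. ∎

### A.4 Proof of Theorem 3

Split $\{1,\dots,n\}$ recursively into thirds, and call the resulting intervals *blocks*. For a nonsingleton block $I$ with thirds $I^1,I^2,I^3$ in order, define
$$D_I=\max_{t\in I^3}f_t-\max_{t\in I^1}f_t,\qquad\mu_I=\mathbb E|D_I|.$$
All sums over $I$ range over nonsingleton blocks, so $\sum_I|I|/n=g$. Let $\Gamma$ denote the left side of the inequality in the theorem.

**Step 1: accumulating maxima.** For real $x_1,x_2,x_3$, we have $\max_ix_i-\frac13\sum_ix_i\ge\frac13|x_3-x_1|$. Apply this to the maxima over the thirds of each block and telescope:
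$$\sum_I\frac{|I|}n\,\mu_I\le3\Gamma.\tag{7}$$

**Step 2: charging a block to failures near its own scale.** Let $q_s(i)$ be the probability that $\tau_s<\infty$ and the smallest block containing $s$ and $\tau_s$ has length $3^i$. Then $\sum_iq_s(i)\le\eta$. We claim that, for $|I|=3^j$,
$$\frac1{\mu_I}\le768\ \operatorname*{avg}_{s\in I^2}\ \sum_{k=0}^j(2/3)^k\,q_s(j-k).\tag{8}$$

Fix $s\in I^2$. For a random variable $X$, write $X'=X\circ T_s$ and $\partial X=X'-X$. The variables $X$ and $X'$ have the same law. If $\tau_s>\max I$, then $\partial D_I=1$, because the values on $I^1$ are unchanged and those on $I^3$ rise by one. This event has positive probability, so $\mu_I>0$.

*Clipped martingale differences.* Let $I=J_0\supset J_1\supset\dots\supset J_j=\{s\}$ be the blocks within $I$ that contain $s$, and write $J_k=[u_k,v_k]$. Let $\mathcal F_t$ be generated by $Y_0,\dots,Y_t$. Put $\beta_0=1$ and $\beta_k=12(2/3)^k$ for $k\ge1$. Define
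$$Z_0=\frac{D_I}{16\mu_I},\qquad Z_k=\mathbb E[X_{k-1}\mid\mathcal F_{v_k}]-\mathbb E[X_{k-1}\mid\mathcal F_{u_k-1}]\quad(k\ge1),$$
where $X_k$ is $Z_k$ clipped to $[-\beta_k,\beta_k]$. For fixed $I$, the variables $Z_k$ and $X_k$ depend on $s$ only through $J_k$.

*Clipping is rare.* Markov's inequality gives $\Pr[|Z_0|>1]\le1/16$. We also have $\mathbb EZ_1^2\le\mathbb EX_0^2\le1$. For $k\ge2$, the three choices of $J_k$ within $J_{k-1}$ give orthogonal martingale differences of $X_{k-1}$. Their second moments sum to at most $\mathbb EX_{k-1}^2\le\mathbb EZ_{k-1}^2$. Hence $\operatorname{avg}_s\mathbb EZ_k^2\le3^{1-k}$, and
$$\operatorname*{avg}_s\sum_{k=0}^j\Pr[|Z_k|>\beta_k]\le\frac1{16}+\frac3{144}\sum_{k\ge1}(3/4)^k=\frac18.\tag{9}$$
The same bound holds for the variables $Z'_k$.

*Following the shift.* Clipping is monotone and 1-Lipschitz. So $\partial X_k=\theta_k\,\partial Z_k$ for an $\mathcal F_{v_k}$-measurable $\theta_k\in[0,1]$, which we take to be one whenever $|Z_k|,|Z'_k|\le\beta_k$.

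Conditioning on $\mathcal F_{v_k}$ integrates out only coordinates after $s$, so it commutes with $T_s$. An $\mathcal F_{u_k-1}$-measurable variable is unchanged by $T_s$. Therefore
$$\partial Z_k=\mathbb E[\partial X_{k-1}\mid\mathcal F_{v_k}]\qquad(k\ge1).\tag{10}$$

Let $H_k=\{\tau_s>v_k\}$. These events increase with $k$, and $H_k\in\mathcal F_{v_k}$ because each $f_t$ depends only on $Y_0,\dots,Y_t$. Put
$$\Theta_k=\theta_{k+1}\cdots\theta_j,\qquad\Theta_j=1,\qquad S_k=\mathbb E[\Theta_k\,\partial X_k\,\mathbf 1_{H_k}].$$
For $k\ge1$, the variable $\Theta_{k-1}\mathbf 1_{H_k}$ is $\mathcal F_{v_k}$-measurable. By (10),
$$S_k=\mathbb E[\Theta_{k-1}\,\partial X_{k-1}\,\mathbf 1_{H_k}]\ge S_{k-1}-2\beta_{k-1}\Pr[H_k\setminus H_{k-1}].$$
Here $\Pr[H_k\setminus H_{k-1}]=q_s(j-k+1)$. At the last step, $\mathbb E\,\partial X_j=0$ gives $S_j\le2\beta_j\Pr[\tau_s=s]=2\beta_jq_s(0)$. Combining these inequalities,
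$$S_0\le2\sum_{k=0}^j\beta_k\,q_s(j-k)\le24\sum_{k=0}^j(2/3)^kq_s(j-k).\tag{11}$$

On $H_0$ we have $\partial X_0=\theta_0/(16\mu_I)\ge0$. By (9) and its primed version,
$$\operatorname*{avg}_sS_0\ge\frac{\operatorname{avg}_s\Pr[H_0\text{ and all }\theta_k=1]}{16\mu_I}\ge\frac{1-\eta-1/4}{16\mu_I}\ge\frac1{32\mu_I}.$$
Together with (11), this proves (8).

**Step 3: summing the scales.** Multiply (8) by $|I|/n=3|I^2|/n$ and sum over $I$. Each $s$ lies in one block of each length, so
$$\sum_I\frac{|I|}n\frac1{\mu_I}\le768\cdot\frac3n\sum_s\sum_{j=1}^g\sum_{k=0}^j(2/3)^kq_s(j-k)\le768\cdot9\,\eta.$$
Cauchy–Schwarz and (7) now give $g^2\le3\Gamma\cdot768\cdot9\,\eta=12^4\,\Gamma\eta$. ∎

### A.5 Proof of Theorem 4

Put $n=3^g$, $Q=\lceil1/\varepsilon\rceil$ and $R=W+\Delta$. We construct a code space and show that any $(m,\varepsilon)$-stable rule on it with slack $\Delta$ satisfies the stated bound.

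Split the depths $2,\dots,n^a+1$ into $n$ equal intervals, and continue recursively down to singletons. All these depths are less than $L$. Call the nonsingleton intervals, including the whole range, *epochs*. They form $a$ levels, and each epoch $P$ has parts $P_1,\dots,P_n$.

**Catalog.** One catalog $A$ is used throughout. It contains three kinds of items.

- The *recorders* are all leaves in $\{1,\dots,R\}^L$.
- The *spine* is the leaf $0^L$.
- For each epoch $P$, each $1\le s\le n$ and each $1\le i<Q$, there is a *bundle* $(P,s,i)$ of $m$ decoys. Each decoy has a token of its own at position $\min P-1$ and zeros elsewhere. Its prefixes from that depth onward are *private*.

The alphabet also contains one unused token.

**Generators.** Choose $Y_{P,s}\in\{0,\dots,Q-1\}$ for every epoch $P$ and every $s$. Define a generator $p_Y$ by (2) with the following values, where *high* means $\gamma=4$ and *low* means $\gamma=1$.

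- A recorder prefix $(i_1,\dots,i_d)$ has $\gamma=2+(i_{d-1}R-i_d)/R^2\in[2,3)$, with $i_0=1$.
- The spine is high at depths $1,\dots,L-1$ and low at depth $L$.
- The private prefixes of bundle $(P,s,i)$ are high through depth $\max P$ if $i\le Y_{P,s}$, and through depth $\min P_s-1$ otherwise. They are low afterward.

The first private prefix of every decoy is high for all $Y$. Thus $Y$ affects only the next-token distributions at private prefixes. Moreover, $Y_{P,s}$ affects no score at a depth less than $\min P_s$. Consequently, $w_d$ depends only on the seed and on those $Y_{P,s}$ with $\min P_s\le d$.

**The output records the beam.** At each depth, at most two epochs per level contribute high prefixes. The number $x_d$ of high prefixes is therefore at most $1+2anm(Q-1)\le W-1$. The parent of a high prefix is high or is the root, so all high prefixes are kept.

Put $o_d=w_d-x_d\in\{1,\dots,R\}$. We claim that the recorder prefixes kept at depth $d$ are
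$$(o_1,\dots,o_{d-1},i),\qquad1\le i\le o_d .$$
This holds at depth one. If it holds at depth $d$, then the values of $\gamma$ place the $R$ children of $(o_1,\dots,o_d)$ ahead of all other recorder candidates, in increasing order of their last token. The claim follows at the next depth.

At depth $L$, all nonrecorder leaves are low. So the first recommendation is $(o_1,\dots,o_{L-1},1)$.

**Stability forces a shift.** Fix $Y$ with $Y_{P,s}<Q-1$, and let $Y'$ increase this coordinate by one. Let $N$ be the bundle $(P,s,Y_{P,s}+1)$. The generators $p_Y$ and $p_{Y'}$ differ only at private prefixes of $N$. These are never evaluated on the catalog $A\setminus N$, so the two runs on that catalog coincide for every seed.

Apply stability to $A\setminus N\subseteq A$ under each generator. The first recommendation on $A$ is a recorder, and hence an old item. With probability at least $1-2\varepsilon$, it is therefore the same under $p_Y$ and $p_{Y'}$. In that event all $o_d$ agree. Since $x_d$ rises by $m$ for $\min P_s\le d\le\max P$, we obtain
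$$w_d(Y')=w_d(Y)+m\qquad(\min P_s\le d\le\max P).\tag{12}$$

**Applying the inequality.** Now draw all $Y_{P,s}$ independently and uniformly. For an interval $J$ of depths, write $M_J=\max_{d\in J}w_d$.

Fix an epoch $P$. Set $Y_s=Y_{P,s}$ and $f_s=M_{P_s}/m$, and let $Y_0$ consist of the seed and the variables of all other epochs. Then $f_s$ depends only on $Y_0,\dots,Y_s$. By (12), allowing for the case $Y_s=Q-1$,
$$\Pr[\tau_s<\infty]\le1/Q+2\varepsilon\le3\varepsilon\le1/4.$$
Theorem 3 gives
$$\mathbb EM_P-\frac1n\sum_s\mathbb EM_{P_s}\ge\frac{mg^2}{3\cdot12^4\,\varepsilon}.$$

Average this over the epochs of each level and sum over the $a$ levels. The left sides telescope to the expected maximum width minus the expected average width over depths $2,\dots,n^a+1$. That difference is at most $\Delta$. ∎

### A.6 Proof of Theorem 1

For part 1, apply Theorem 2 with $\sigma=\lceil8hm/\varepsilon\rceil$. The slack is $4h\sigma\le36h^2m/\varepsilon$.

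For part 2 with $L\ge5$, apply Theorem 4 with $a=1$ and $g=\lfloor\log_3(L-2)\rfloor$. Its width condition holds because $2(L-2)m/\varepsilon+2\le2Lm/\varepsilon$. For $L\le4$, use Proposition 1.

For part 3, Proposition 1 suffices if $L\le4$ or $W<6m/\varepsilon+2$. Otherwise, apply Theorem 4 with $g=1$ and
$$a=\min\Bigl\{\Bigl\lfloor\frac{(W-2)\varepsilon}{6m}\Bigr\rfloor,\ \lfloor\log_3(L-2)\rfloor\Bigr\}\ge1.$$
This gives $\Delta^*=\Omega(ma/\varepsilon)=\Omega(\min\{W,\,m\log L/\varepsilon\})$. ∎
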